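# Reichenbach's Axiom for Polyadic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Reichenbach's Axiom to finite relational languages. We show that every probability function satisfying Constant Exchangeability can be kept, with weight 1−ε, inside one which satisfies the axiom uniformly, has the same sentences of probability zero, and gives the same probability to every sentence without constants. The rates of convergence obtained cannot in general be improved. We then show that Gaifman's support criterion is always necessary for the axiom, and that it is sufficient for all functions with a given class of possible state descriptions exactly when that class has polynomial growth. Finally, if the language has a non-unary symbol, the regular exchangeable functions satisfying the axiom form a complete coanalytic set, so no Borel criterion can replace Gaifman's.

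## Introduction

Reichenbach's Axiom asks that, whatever sequence of individuals is observed, the probability given to the next one having a property should approach the observed frequency of that property. For unary languages Gaifman [6] stated that a regular exchangeable probability function satisfies it just if its de Finetti prior has full support. The note [11], which is our starting point, proves the sufficiency of full support, with uniform convergence, and sketches its necessity. The uniform statement is also a case of a theorem of Diaconis and Freedman [4]. We ask what happens when individuals stand in relations to one another.

Let $L$ be a finite relational language with constants $a_1,a_2,\dots$, and let $[n]=\{1,\dots,n\}$. We use the notation of [14], except that equality is allowed, the $a_i$ being distinct. A probability function is identified with a countably additive measure on the $L$-structures $M$ with universe $\{a_1,a_2,\dots\}$. A state description for $a_1,\dots,a_n$ is identified with a structure on $[n]$, and $\Theta^M_n$ is the one true in $M$. Ex is invariance under permutations of the constants, and Reg says that all state descriptions have positive probability.

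Let $\varphi(y_1,\dots,y_m,x_1,\dots,x_k)$ be a formula without constants, where $m\ge0$ and $k\ge1$. Let $n\ge m+k$, let $b$ be an $m$-tuple of distinct elements of $[n]$, the *parameters*, and let $\psi$ be a sentence with constants among $a_1,\dots,a_n$ and $w(\psi)>0$. Put

$$\Delta_w(\varphi,b,n\mid\psi)=w\big(\varphi(a_b,a_{n+1},\dots,a_{n+k})\mid\psi\big)-\operatorname*{avg}_{i}\,w\big(\varphi(a_b,a_i)\mid\psi\big),$$

where $i$ runs over the $k$-tuples of distinct elements of $[n]\setminus b$. If $\varphi$ is quantifier free and $\psi$ is a state description for $a_1,\dots,a_n$, the average is the observed frequency of $\varphi$.

**Polyadic Reichenbach's Axiom, PRA**

*For every quantifier free $\varphi$, every $b$, and every $M$ with $w(\Theta_n^M)>0$ for all $n$,*

$$\lim_{n\to\infty}\Delta_w(\varphi,b,n\mid\Theta^M_n)=0 .$$

Thus a new individual should be expected to be related to $a_1$ about as often as the old ones were, two new individuals to each other about as often as two old ones, and so on. We say that PRA holds *uniformly* if for each $\varphi$ the convergence is uniform in $M$ and in $b\subseteq[n]$.

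There is a cheap way to satisfy PRA. Colour the individuals using the Blackwell–MacQueen urn [3], and make individuals of the same colour exact copies of each other. The next individual is then very probably a copy of a randomly chosen old one. But such a function is certain that everything has infinitely many indistinguishable copies. It rules out, for example, that a relation is a strict linear order or a tournament. Nor can this be cured simply by mixing in other hypotheses, since that may destroy PRA, as the final remark of this paper shows. Freedman [5] found that even for countably many outcomes a prior of full support can lead to the wrong answer.

The question, then, is which prior beliefs the axiom forces one to give up. Our main result, Theorem 1, is that it places no restriction on the probabilities of general laws, and that all other probabilities need be moved by at most ε. Theorem 7 determines exactly how far Gaifman's criterion extends, and Theorem 11 shows that for non-unary languages it has no Borel substitute. We know of no earlier versions of these three results. Exchangeable priors on relational data are surveyed in [12].

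## The Main Theorem

For $n\ge16$ let

$$\rho_n=\sqrt{\frac{\log\log n}{n}}\quad\text{if }m=0,\qquad \rho_n=\sqrt{\frac{\log n}{n}}\quad\text{if }m>0 .$$

**Theorem 1** *There are constants $C_\varphi$, depending only on $L$ and $\varphi$, for which the following holds. If $w_0$ satisfies Ex and $0<\epsilon<1$ then there is $w$ satisfying Ex such that:*

*(a) $w(\theta)\ge(1-\epsilon)w_0(\theta)$, and hence $|w(\theta)-w_0(\theta)|\le\epsilon$, for every sentence $\theta$;*

*(b) $w(\theta)=w_0(\theta)$ for every sentence $\theta$ without constants;*

*(c) for every sentence $\theta$, $w(\theta)=0$ if and only if $w_0(\theta)=0$;*

*(d) for all $\varphi,b,\psi$ as above and $n\ge\max\{16,m+k\}$,*

$$|\Delta_w(\varphi,b,n\mid\psi)|\le C_\varphi\,\epsilon^{-1}\rho_n .$$

*In particular $w$ satisfies PRA uniformly.*

In (d) both $\varphi$ and the evidence $\psi$ may contain quantifiers, and $\psi$ may be arbitrarily improbable.

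The plan is to associate with each exchangeable $w$ an exchangeable rival $w^*$, with the same laws, which gives a much higher probability than $w$ to any evidence on which $w$ predicts badly. A mixture of $w_0,w_0^*,w_0^{**},\dots$ already contains its own rival, so it cannot predict badly. We begin with some notation and four lemmas.

Let $\Omega$ be the space of arrays $\xi=(\xi_S)$ with entries in $[0,1)$, indexed by the finite non-empty sets $S$ of positive integers. Let $P$ make the entries independent and uniform, and let $\mathcal F_n$ be generated by the $\xi_S$ with $S\subseteq[n]$. A measure on $\Omega$ is *exchangeable* if it is invariant under permutations of the integers. For a tuple $i=(i_1,\dots,i_l)$ of distinct integers let

$$\xi[i]=\big(\xi_{\{i_s:\,s\in S\}}\big)_{\emptyset\ne S\subseteq[l]} .$$

For $j\notin i$, the *star of $j$ over $i$* consists of the entries $\xi_{D\cup\{j\}}$ with $D\subseteq i$. Different $j$ have disjoint stars over $i$.

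We use the Aldous–Hoover Theorem [1], [8, Theorem 7.22] in the following form. If $w$ satisfies Ex then there are structures $M(u,\xi)$, for $u\in[0,1)$ and $\xi\in\Omega$, such that $M(u,\xi)$ has law $w$ when $u$ is uniform and $\xi$ independently has law $P$. Moreover for each atomic $\varphi(x_1,\dots,x_l)$ there is a Borel $\{0,1\}$-valued function $f_\varphi$ such that for all tuples $i$ of distinct integers

$$M(u,\xi)\models\varphi(a_i)\iff f_\varphi(u,\xi[i])=1. \tag{1}$$

Extend $f_\varphi$ to all formulae, treating the connectives in the obvious way. For $\exists y\,\varphi(x_1,\dots,x_l,y)$ the value is 1 just if either $f_{\varphi(x_1,\dots,x_l,x_s)}=1$ for some $s\le l$, or the integral of $f_\varphi$ over the star of $l+1$ over $(1,\dots,l)$ is positive.

For an integer $K\ge1$ let $S_K$ be the following random operation on $\Omega$, applied independently to each entry. With probability $1/K$ the entry is redrawn completely from the uniform distribution. Otherwise its first $K$ binary digits are kept and the rest are redrawn. We also write $S_K$ for the induced operation on measures and on densities with respect to $P$. Then $S_KP=P$. If $\lambda$ is integrable and $\mathcal F_n$-measurable then so is $S_K\lambda$, and $S_K\lambda\to\lambda$ in $L^1(P)$ by martingale convergence.

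Call a finite measure *admissible* if it is a countable sum of measures $S_KQ$ with $Q$ finite and exchangeable. An admissible measure is exchangeable, and is absolutely continuous with respect to $P$ on each $\mathcal F_n$. The measure $P$ is admissible.

**Lemma 2** *For every $u$ and admissible $Q$, (1) holds $Q$-almost everywhere for all formulae $\varphi$ and all $i$.*

**Proof** We use induction on formulae. The only step needing comment is that for $\exists y\,\varphi(a_i,y)$, and there only witnesses outside $i$ matter. Let $J(\xi[i])$ be the integral in the definition above.

For $j\notin i$ the event that $J(\xi[i])=0$ and $f_\varphi(u,\xi[i,j])=1$ is $P$-null and depends on finitely many entries. So it is $Q$-null, and when $J=0$ there is almost surely no such witness.

Under $S_KQ'$, almost surely infinitely many of the stars over $i$ are redrawn completely. Given which stars these are, and given $\xi[i]$, they are independent and uniform. So when $J>0$ one of them almost surely supplies a witness. ∎

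The next lemma lets us design rivals using exact copies of individuals and remove the copies afterwards.

**Lemma 3** *Let $Q$ be an exchangeable probability measure on $\Omega$. Suppose that $Q\ge\lambda_nP$ on $\mathcal F_n$ for each $n$ in a finite set $I$, where $\lambda_n\ge0$ is $\mathcal F_n$-measurable. Then there is an admissible probability measure $Q'$ with $Q'\ge\frac12\lambda_nP$ on $\mathcal F_n$ for each $n\in I$.*

**Proof** Given an integrable $\mathcal F_n$-measurable $\lambda\ge0$, take $\zeta$ distributed according to the finite measure $\lambda P$. Take $\chi(1),\chi(2),\dots$ independent and uniform on $[n]$, and put $\xi_S=\zeta_{\chi(S)}$. Let $B_n(\lambda)$ be $n^n$ times the distribution of $\xi$. It is exchangeable and has mass $n^n\|\lambda\|_1$. With probability $n^{-n}$ the map $\chi$ is the identity on $[n]$, so $B_n(\lambda)\ge\lambda P$ on $\mathcal F_n$.

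Put $Q^0=Q$ and $\lambda^0_n=\lambda_n$. Given the $\lambda_n^j$, let $K_j$ be least such that the functions

$$\lambda_n^{j+1}=\max\{\lambda_n^j-S_{K_j}\lambda^j_n,\,0\}$$

satisfy $\sum_{n\in I}n^n\|\lambda_n^{j+1}\|_1\le2^{-j-1}$, and put $Q^{j+1}=\sum_{n\in I}B_n(\lambda^{j+1}_n)$. Then $Q^j\ge\lambda_n^jP$ on $\mathcal F_n$ for all $j$ and all $n\in I$.

The admissible measure $\sum_jS_{K_j}Q^j$ has mass at most 2. Its density on $\mathcal F_n$ is at least

$$\sum_jS_{K_j}\lambda_n^j\ \ge\ \sum_j(\lambda_n^j-\lambda_n^{j+1})=\lambda_n .$$

Add a multiple of $P$ to make the mass 2, and divide by 2. ∎

For $r\ge0$, an *$r$-increment* is a Borel function $h$ of $\xi[1,\dots,r+1]$ with $|h|\le1$ whose integral over the star of $r+1$ over $(1,\dots,r)$ is identically zero. For an $r$-tuple $z$ of distinct elements of $[n]$ put

$$H_n^h(z)=\frac1n\sum_{i\in[n]\setminus z}h(\xi[z,i]).$$

**Lemma 4** *For each $r$ there is a constant $A_r$ such that for every $r$-increment $h$ there is an admissible probability measure $Q^h$ whose density $\lambda_n$ on $\mathcal F_n$ satisfies, $P$-almost everywhere for all $n\ge\max\{16,r+1\}$,*

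$$\operatorname*{avg}_z|H^h_n(z)|\le A_r\sqrt{\frac{\log\log n}{n}}\,(1+\lambda_n),\qquad \max_z|H^h_n(z)|\le A_r\sqrt{\frac{\log n}{n}}\,(1+\lambda_n).$$

**Proof** Fix $N=2^j\ge\max\{16,2r\}$ and $|t|\le1/2$. Let $\zeta$ have the law obtained from $P$ by changing only the stars over $(1,\dots,r)$: given $\zeta[1,\dots,r]$, the stars of the $i>r$ are independent with densities $1+t\,h(\zeta[1,\dots,r,i])$. This law is invariant under permutations fixing $1,\dots,r$.

Let $p=1/(4(r+1)N)$. Independently of $\zeta$ and of each other, let $\chi(i)$ take each of the values $1,\dots,r$ with probability $p$, and the value $r+i$ otherwise. Let $Q_{N,t}$ be the law of $\xi_S=\zeta_{\chi(S)}$. It is exchangeable, since a permutation $\sigma$ of the $i$ is absorbed by the permutation $r+i\mapsto r+\sigma(i)$ of the indices of $\zeta$.

Let $N\le n<2N$. For each $z$ consider the event that $\chi(z_s)=s$ for $s\le r$ and $\chi(i)=r+i$ for all other $i\le n$. These events are disjoint, and there are at least $(N/2)^r$ of them. Each has probability $p^r(1-rp)^{n-r}\ge p^r/2$. On the event for $z$ the map $\chi$ is injective on $[n]$, and the conditional density of $\xi$ on $\mathcal F_n$ is

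$$\prod_{i\in[n]\setminus z}\big(1+t\,h(\xi[z,i])\big)\ \ge\ \exp\big(ntH_n^h(z)-nt^2\big),$$

because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence on $\mathcal F_n$

$$Q_{N,t}\ \ge\ \tfrac12(8r+8)^{-r}\operatorname*{avg}_z\exp\big(ntH^h_n(z)-nt^2\big)\,P .$$

Apply Lemma 3, with $I=\{N,\dots,2N-1\}$, for each of the four values

$$t=\pm\sqrt{(\log\log N)/N},\qquad t=\pm\sqrt{(\log N)/N}.$$

Let $Q^h$ be the mixture, over all these $N=2^j$ and $t$, of the resulting measures with weights $1/(4j^2)$, the remaining weight going to $P$. With $\gamma=(8r+8)^{-r}/16$ we have, for $N\le n<2N$ and both positive values of $t$,

$$\lambda_n\ \ge\ \gamma j^{-2}\operatorname*{avg}_z\exp\big(nt|H^h_n(z)|-nt^2\big).$$

Using Jensen's inequality, or alternatively keeping only the largest term, and then $\log\lambda_n\le\lambda_n$, we obtain

$$\operatorname*{avg}_z|H_n^h(z)|\le t+\frac{\log(j^2/\gamma)+\lambda_n}{nt},\qquad \max_z|H_n^h(z)|\le t+\frac{\log(n^rj^2/\gamma)+\lambda_n}{nt}.$$

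Take $t=\sqrt{(\log\log N)/N}$ in the first inequality and $t=\sqrt{(\log N)/N}$ in the second. Since $j=\log_2N$ this gives the required bounds. The finitely many smaller $n$ are covered by enlarging $A_r$, as $|H^h_n|\le1$. ∎

Mixing exponential tilts over a range of scales is Robbins' method [17]. The additional point here is that the individuals $z$, on which the tilt depends, are supplied by a rare type in the population. This keeps the rival exchangeable at only a constant cost in probability.

Notice that $w(\psi)\Delta_w(\varphi,b,n\mid\psi)$, read as 0 when $w(\psi)=0$, is linear in $w$.

**Lemma 5** *There are constants $C'_\varphi$ such that for every $w$ satisfying Ex there is $w^*$ satisfying Ex which agrees with $w$ on sentences without constants, vanishes on every sentence on which $w$ vanishes, and satisfies*

$$|w(\psi)\,\Delta_w(\varphi,b,n\mid\psi)|\le C'_\varphi\,\rho_n\big(w(\psi)+w^*(\psi)\big)$$

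*for all $\varphi,b,n,\psi$ as in Theorem 1(d).*

**Proof** Represent $w$ as in (1), and fix $u$ and $\varphi$. Let $g_k=f_\varphi(u,\cdot)$. For $s=k,\dots,1$ obtain $g_{s-1}$ from $g_s$ by integrating over the star of $m+s$ over $(1,\dots,m+s-1)$. Then $h_s=g_s-g_{s-1}$ is an $(m+s-1)$-increment. Put

$$D_n(b)=\operatorname*{avg}_i g_k(\xi[b,i])-g_0(\xi[b])=\sum_{s=1}^k\frac{n}{n-m-s+1}\operatorname*{avg}_{i_1,\dots,i_{s-1}}H_n^{h_s}(b,i_1,\dots,i_{s-1}),$$

the averages being over distinct elements of $[n]\setminus b$. It follows that

$$|D_n(b)|\le(m+k)\sum_{s=1}^k\max_z|H_n^{h_s}(z)|, \tag{2}$$

and that if $m=0$ then max may be replaced by avg.

Regard $\psi$ as a formula in $n$ variables evaluated at $a_1,\dots,a_n$. The entries of $\xi[b,n+1,\dots,n+k]$ outside $\xi[b]$ are independent of $\mathcal F_n$. So Lemma 2, applied to $P$, gives

$$w(\psi)\,\Delta_w(\varphi,b,n\mid\psi)=-\iint D_n(b)\,f_\psi(u,\xi[1,\dots,n])\,dP\,du. \tag{3}$$

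Enumerate the formulae, together with the division of their variables into $y$'s and $x$'s. Let $Q_u$ be the mixture which gives weight $2^{-l}/k$ to each of the $k$ measures $Q^{h_s}$ belonging to the $l$th formula. It is admissible. It depends measurably on $u$, since each step in Lemmas 3 and 4 is either an explicit formula or the choice of the least integer satisfying a Borel condition. By (2) and Lemma 4 its density $\lambda_n$ on $\mathcal F_n$ satisfies

$$|D_n(b)|\le C'_\varphi\,\rho_n(1+\lambda_n) \tag{4}$$

$P$-almost everywhere, where $C'_\varphi$ depends on neither $u$ nor $w$.

Let $w^*$ be the law of $M(u,\xi)$ when $u$ is uniform and, given $u$, the array $\xi$ has law $Q_u$. It satisfies Ex. By Lemma 2, for any sentence $\theta(a_1,\dots,a_n)$,

$$w(\theta)=\iint f_\theta\,dP\,du,\qquad w^*(\theta)=\iint f_\theta\,dQ_u\,du .$$

If $\theta$ has no constants then $f_\theta$ depends only on $u$, so these are equal. If the first is zero then so is the second, by absolute continuity on $\mathcal F_n$. Substituting (4) in (3) gives the inequality. ∎

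**Proof of Theorem 1** Put $w_{j+1}=w_j^*$ and

$$w=(1-\epsilon)\sum_{j\ge0}\epsilon^jw_j .$$

Then $w$ satisfies Ex and (a). Parts (b) and (c) follow from Lemma 5 and (a). By linearity and Lemma 5,

$$|w(\psi)\Delta_w(\varphi,b,n\mid\psi)|\le C'_\varphi\rho_n(1-\epsilon)\sum_j\epsilon^j\big(w_j(\psi)+w_{j+1}(\psi)\big)\le C'_\varphi\rho_n(1+\epsilon^{-1})\,w(\psi).$$

This is (d), with $C_\varphi=2C'_\varphi$. ∎

Both rates are forced by (a) alone, for a suitable $w_0$. Let $c_\infty$ be the function under which the atomic sentences $R(a_{i_1},\dots,a_{i_l})$ are independent with probability $1/2$.

**Proposition 6** *Let $L$ contain a binary symbol $R$. Suppose that $w$ satisfies Ex and $w\ge\delta c_\infty$ for some $\delta>0$. Let $\varphi$ be $R(x,x)$, with $m=0$, or $R(y,x)$, with $m=1$. Then for $c_\infty$-almost all $M$,*

$$\limsup_{n\to\infty}\ \rho_n^{-1}\max_b|\Delta_w(\varphi,b,n\mid\Theta_n^M)|\ \ge\ 1/\sqrt2 .$$

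**Proof** Let $F_n^b$ be the observed frequency of $\varphi(a_b,x)$ at stage $n$. By de Finetti's Theorem it has $w$-almost surely a limit $F^b$. Given $F^b$, the instances are independent with probability $F^b$, and the probability predicted at stage $n$ is $E_w[F^b\mid\Theta_n]$. Let

$$Z=\sup_{n\ge16}\max_{b\subseteq[n]}|F_n^b-F^b|/\rho_n .$$

If $m=1$, Hoeffding's inequality [7] gives $w(Z>x)\le2\sum_{n\ge16}n^{1-x^2}$. If $m=0$, its maximal form on the blocks $2^j\le n<2^{j+1}$ gives $w(Z>x)\le2\sum_{j\ge4}(j\log2)^{-x^2}$. In either case $Z$ is integrable.

Let $U$ be the event that $F^b\ne1/2$ for some $b$. Since $|F^b-1/2|\le\rho_nZ+|F_n^b-1/2|$, and $F^b_n$ is determined by $\Theta_n$, at almost all points outside $U$ we have

$$\max_b\big|E_w[F^b\mid\Theta_n]-\tfrac12\big|\le\rho_n\big(E_w[Z1_U\mid\Theta_n]+Z\,w(U\mid\Theta_n)\big)=o(\rho_n),$$

by martingale convergence. As $c_\infty\le w/\delta$ and $c_\infty(U)=0$, this holds $c_\infty$-almost surely.

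It remains to see that $\limsup\rho_n^{-1}\max_b|F_n^b-\frac12|\ge1/\sqrt2$ almost surely under $c_\infty$. For $m=0$ this is the law of the iterated logarithm. For $m=1$ and $0<x<1/\sqrt2$, the $n$ events $|F_n^b-\frac12|>x\rho_n$ are independent, each with probability $n^{-2x^2+o(1)}$. So the probability that one of them occurs tends to 1. ∎

## The Scope of Gaifman's Criterion

Let $\mathbb D$ be the set of functions $v$ satisfying Ex and IP, the latter meaning that $v(\theta\wedge\theta')=v(\theta)v(\theta')$ for quantifier free sentences with no constants in common. It is compact and metrizable under convergence on quantifier free sentences, and for unary $L$ it is the usual simplex. Every $w$ satisfying Ex is $\int v\,d\mu(v)$ for a unique probability measure $\mu$ on $\mathbb D$, its *prior* [10], [8]. If $v\in\mathbb D$ then, for $v$-almost all $M$, the frequency in $\Theta_n^M$ of each quantifier free $\varphi$ without parameters tends to $v(\varphi(a_1,\dots,a_k))$. We abbreviate this value to $v(\varphi)$.

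Let $\mathcal K(w)$ be the class of finite structures isomorphic to a state description of positive probability. Let $\mathcal K(M)$ be the class of finite structures embeddable in $M$. For a class $\mathcal K$ put

$$\mathbb D(\mathcal K)=\{v\in\mathbb D:\mathcal K(v)\subseteq\mathcal K\}.$$

This set is closed, and the prior of $w$ is concentrated on $\mathbb D(\mathcal K(w))$. Say that the prior has *full support* if its support is all of $\mathbb D(\mathcal K(w))$. Under Reg this set is $\mathbb D$. Say that $\mathcal K$ has *polynomial growth* if the number of isomorphism types of its $n$-element members is bounded by a polynomial in $n$.

**Theorem 7** *Let $w$ satisfy Ex and let $\mathcal K=\mathcal K(w)$.*

*(a) If $w$ satisfies PRA then its prior has full support.*

*(b) If $\mathcal K$ has polynomial growth and the prior of $w$ has full support then $w$ satisfies PRA uniformly.*

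*(c) If $\mathcal K$ does not have polynomial growth then there is $w'$ satisfying Ex, with $\mathcal K(w')=\mathcal K$ and with a prior of full support, for which PRA fails at a formula without parameters.*

For unary $L$ every class has polynomial growth, so (a) and (b) give the support criterion with or without Reg. For non-unary $L$ the class of all finite structures does not have polynomial growth. So under Reg the criterion is valid exactly for the unary languages.

A *$d$-template* is a structure $T$ on $[d]\times[0,1]$ in which the truth of an atomic formula at $(s_1,q_1),\dots,(s_l,q_l)$ depends only on $s_1,\dots,s_l$ and on the order relations between those $q_i,q_j$ with $s_i=s_j$. For each $d$ there are finitely many. An *infinite template* is defined in the same way, with the positive integers in place of $[d]$. The sets $\{s\}\times[0,1]$ are the *blocks*. Choosing one point from each block gives a structure which does not depend on the choice, the *transversal* of $T$. More generally, choosing $n_s$ points from block $s$ gives a structure $T(\vec n)$ determined up to isomorphism.

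For a probability vector $p$, let $v_{T,p}\in\mathbb D$ be obtained by choosing points of $T$ independently, the block according to $p$ and the second coordinate uniformly. Comparing sampling with and without replacement shows that, with $n=\sum n_s$,

$$\big|\text{frequency of }\varphi(x_1,\dots,x_k)\text{ in }T(\vec n)\ -\ v_{T,\vec n/n}(\varphi)\big|\le k^2/n . \tag{5}$$

Call $T$ *allowed* if $\mathcal K(T)\subseteq\mathcal K$. Let $\mathcal K_d$ be the union of the $\mathcal K(T)$ over the allowed templates with at most $d$ blocks.

**Lemma 8** *Every finite or countable structure $M$ with $\mathcal K(M)\subseteq\mathcal K$ is isomorphic to the transversal of an allowed template.*

**Proof** Suppose that a sentence $\theta(e)$, which may mention other constants, has probability $\alpha>0$. For distinct new constants $e_1,\dots,e_K$, the sentence $\bigwedge_l\theta(e_l)$ has probability at least $\alpha^K$, by de Finetti's Theorem and Jensen's inequality. If $M$ has $d$ points, apply this to each constant of its state description in turn. We find that $\mathcal K$ contains a structure on $[d]\times[K]$ in which every choice of one point from each block gives $M$.

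Given $K'$, repeated use of the product Ramsey theorem shows that, for large $K$, some $K'$ points from each block form part of a $d$-template. One template arises for infinitely many $K'$, and it is allowed. The countable case follows by König's Lemma. ∎

The first part of the next proof adapts an argument of Pouzet and Thiéry on monomorphic decompositions [16].

**Lemma 9** *If $\mathcal K$ has polynomial growth then $\mathcal K=\mathcal K_d$ for some $d$. Otherwise there is an allowed infinite template $T$ such that $\mathcal K(T)\not\subseteq\mathcal K_d$ for every $d$.*

**Proof** Suppose that the growth is $O(n^D)$, and let $T$ be an allowed $d$-template. Write $\vec e_s$ for the unit vectors. If there are $s\ne t$ with $T(\vec n+\vec e_s)\cong T(\vec n+\vec e_t)$ for all $\vec n$, then block $s$ can be deleted without changing $\mathcal K(T)$. So assume that for each pair $s\ne t$ some $\vec n$ witnesses the contrary.

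Let all coordinates of $\vec n$ exceed those of all these witnesses. Then points $x,y$ of $T(\vec n)$ lie in the same block just if, for every set $F$ of other points, the structures on $F\cup\{x\}$ and $F\cup\{y\}$ are isomorphic. So the isomorphism type of $T(\vec n)$ determines the multiset of coordinates of $\vec n$. The growth is therefore at least a constant times $n^{d-1}$, and $d\le D+1$. By Lemma 8, $\mathcal K=\mathcal K_{D+1}$.

Now suppose that the growth is not polynomial. Each $\mathcal K_d$ has polynomial growth, so $\mathcal K\ne\mathcal K_d$ for all $d$. We use the following theorem of Pouzet [15], stated in this form in [13, Theorem 5.1].

> In a finite relational language, let a class of finite structures be closed under substructures. Suppose that it is well quasi-ordered by embedding whenever points are labelled from a well quasi-order, embeddings being required not to decrease labels. Then it has, up to isomorphism, only finitely many minimal non-members.

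Labelled members of $\mathcal K(T)$, for a $d$-template $T$, are described by $d$-tuples of words. So by Higman's Lemma the theorem applies to $\mathcal K_d$. Hence the set $\mathcal B_d$ of minimal members of $\mathcal K\setminus\mathcal K_d$ is finite and non-empty. Each member of $\mathcal B_{d+1}$ contains a member of $\mathcal B_d$, so König's Lemma gives a chain with $d$th term in $\mathcal B_d$. Its union $M$ has $\mathcal K(M)\subseteq\mathcal K$, while $\mathcal K(M)$ is contained in no $\mathcal K_d$. By Lemma 8, $M$ is infinite and is the transversal of the required template. ∎

**Proof of Theorem 7** Let $\mu$ be the prior of $w$.

(a) Let $v\in\mathbb D(\mathcal K)$. Choose $M$ such that all the $\Theta^M_n$ lie in $\mathcal K$ and their frequencies tend to $v$. Let $\mu_n$ be the posterior, whose density with respect to $\mu$ is $v'(\Theta^M_n)/w(\Theta_n^M)$ at $v'$. By IP and PRA, for quantifier free $\varphi$,

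$$\int v'(\varphi)\,d\mu_n(v')=w\big(\varphi(a_{n+1},\dots,a_{n+k})\mid\Theta_n^M\big)\to v(\varphi).$$

Applying this to the conjunction of two copies of $\varphi$ in disjoint variables gives $\int v'(\varphi)^2d\mu_n\to v(\varphi)^2$. Hence $\mu_n$ converges weakly to the point mass at $v$. Every $\mu_n$ is concentrated on the support of $\mu$, so $v$ lies in that support.

(b) As in Schwartz's consistency theorem [18], we compare a lower bound on the probability of the evidence with an exponential bound on the probability of a misleading sample.

By Lemma 9, $\mathcal K=\mathcal K_d$ for some $d$. Every $v\in\mathbb D(\mathcal K)$ is a limit of frequencies in members of $\mathcal K$. So by (5) and compactness, $v=v_{T,p}$ for one of the finitely many allowed $T$ with at most $d$ blocks.

Fix $\eta>0$. If $\Theta$ has $n$ points then $v_{T,p}(\Theta)$ is a homogeneous polynomial in $p$ of degree $n$ with non-negative coefficients. So if $q\ge e^{-\eta}p$ coordinatewise then $v_{T,q}(\Theta)\ge e^{-\eta n}v_{T,p}(\Theta)$.

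We claim that for $v\in\mathbb D(\mathcal K)$ the closed set

$$G_v=\{v'\in\mathbb D(\mathcal K): v'(\Theta)\ge e^{-\eta n}v(\Theta)\text{ for all $n$ and all $\Theta$ on }[n]\}$$

is a neighbourhood of $v$ in $\mathbb D(\mathcal K)$. Otherwise some sequence outside $G_v$ tends to $v$. Passing to a subsequence, we may write it as $v_{T,q_j}$ with $T$ fixed and $q_j\to p$. Then $v=v_{T,p}$, and eventually $q_j\ge e^{-\eta}p$, a contradiction. By full support $\mu(G_v)>0$, and $w(\Theta)\ge\mu(G_v)e^{-\eta n}v(\Theta)$.

By compactness each simplex has a finite subset such that every $p$ satisfies $q\ge e^{-\eta}p$ for some $q$ in that subset. Using $G_v$ for the finitely many corresponding $v=v_{T,q}$, we obtain $\beta>0$ such that

$$w(\Theta)\ge\beta e^{-2\eta n}v_{T,p}(\Theta)$$

for all our $T$, all $p$, and all $\Theta$ on $[n]$.

Let $[\Theta]$ be the disjunction of the state descriptions isomorphic to $\Theta\in\mathcal K$, and write $\Theta\cong T(\vec n)$. Under $p=\vec n/n$ the count vector $\vec n$ is a most probable one, so it has probability at least $(n+1)^{-d}$. Thus

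$$w([\Theta])\ge\beta\,e^{-2\eta n}(n+1)^{-d}. \tag{6}$$

Now fix a quantifier free $\varphi$, represent $w$ as in (1), and let $X=\max_b|D_n(b)|\le1$. Given $u$ and $\xi[z]$, the terms of $H_n^{h_s}(z)$ are independent with mean zero. So by (2) and Hoeffding's inequality, for each $\delta>0$ there is $\kappa>0$, depending only on $\delta,m,k$, with

$$\Pr(X>\delta)\le2k\,n^{m+k}e^{-\kappa n}.$$

Since $X$ is invariant under permutations of $[n]$, (3) gives

$$|\Delta_w(\varphi,b,n\mid\Theta)|\le E[X\mid\Theta]=E[X\mid[\Theta]]\le\delta+\frac{2k\,n^{m+k}e^{-\kappa n}}{w([\Theta])}.$$

By (6) with $\eta=\kappa/4$, the last term tends to zero uniformly in $\Theta$.

(c) Let $v_1,v_2,\dots$ list the functions $v_{T',p}$ with $T'$ an allowed template with finitely many blocks and $p$ uniform. By Lemma 8 every member of $\mathcal K$ has positive probability under some $v_j$. By Lemma 8 and (5) the $v_j$ are dense in $\mathbb D(\mathcal K)$.

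Take the infinite template $T$ of Lemma 9, and let $v=v_{T,p}$ with $p_s=2^{-s}$. Choose a sequence of distinct points of $T$ which includes infinitely many from every block, and in which the proportion from the first block tends to 1. Let $M$ be the resulting structure and $\Theta_n=\Theta_n^M$. Then $v(\Theta_n)>0$ for all $n$. Since $\mathcal K(M)=\mathcal K(T)$, for each $j$ we have $v_j(\Theta_n)=0$ for large $n$.

We may therefore choose $0<c_j\le2^{-j}$ with $c_jv_j(\Theta_n)\le2^{-j}v(\Theta_n)$ for all $n$. Let $w'$ be the normalization of $v+\sum_jc_jv_j$. Then $\mathcal K(w')=\mathcal K$ and the prior of $w'$ has full support.

By dominated convergence the posterior weight of $v$ given $\Theta_n$ tends to 1, so the probability predicted for each quantifier free $\varphi$ without parameters tends to $v(\varphi)$. By (5) its frequency tends to $v'(\varphi)$, where $v'$ is the function obtained from the first block of $T$ alone. But $\mathcal K(v')\subseteq\mathcal K_1$ and $\mathcal K(v)=\mathcal K(T)\not\subseteq\mathcal K_1$. So these limits differ for some $\varphi$. ∎

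The argument for (a) uses only that the observed frequencies converge. Combining it with the mixture constructed in Theorem 1 gives the following. For graphs it is a statement about priors on graphons.

**Corollary 10** *Let $\mu_0$ be the prior of a function $w_0$ satisfying Ex, and let $0<\epsilon<1$. There is a prior $\mu\ge(1-\epsilon)\mu_0$ with the following property. If all the $\Theta^M_n$ lie in $\mathcal K(w_0)$ and their frequencies tend to $v\in\mathbb D$, then the posteriors of $\mu$ converge weakly to the point mass at $v$.*

## The Impossibility of a Borel Criterion

One might hope to replace full support by a finer condition. Give the set of functions satisfying Ex the compact metrizable topology of convergence on quantifier free sentences. Having full support is then a Borel condition, so for unary $L$ the axiom defines a Borel set.

**Theorem 11** *Let $L$ contain a symbol $R$ of arity at least 2. The set of functions satisfying Ex, Reg and PRA is complete coanalytic, and so is not Borel. Moreover one of these functions does not satisfy PRA uniformly.*

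**Proof** The set is coanalytic, since PRA says that a Borel condition holds for every $M$. The trees of finite sequences of integers which have no infinite branch form a complete coanalytic set [9]. We construct a continuous map $\tau\mapsto w_\tau$ from trees to functions satisfying Ex and Reg, such that $w_\tau$ satisfies PRA just if $\tau$ has no infinite branch.

Let $H$ be a finite structure with positive weights $\alpha_x$ on its points, of total $|\alpha|$. Draw points $\chi(1),\chi(2),\dots$ of $H$ from the Pólya urn with these initial weights. Let a relation hold of $a_{i_1},\dots,a_{i_l}$ just if it holds of $\chi(i_1),\dots,\chi(i_l)$ in $H$. This defines a function $\pi_{H,\alpha}$ satisfying Ex.

Given the first $n$ draws, the next $k$ can be coupled with $k$ independent uniform choices from among the first $n$, with probability of failure at most $k(|\alpha|+k)/n$. Hence for quantifier free $\varphi$ and any state description $\Theta$ on $[n]$ of positive probability,

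$$|\Delta_{\pi_{H,\alpha}}(\varphi,b,n\mid\Theta)|\le k(|\alpha|+m+2k)/n. \tag{7}$$

Two points of $\Theta$ are *indistinguishable* if substituting one for the other in an argument place of a relation symbol of $L$ never changes the truth value. Let $\bar\Theta$ be the quotient by this equivalence, and call $\Theta$ *reduced* if the classes are singletons. By choosing representatives we see two facts. If $\Theta$ embeds in $\Theta'$ then $\bar\Theta$ embeds in $\bar\Theta'$. If $\pi_{H,\alpha}(\Theta)>0$ then $\bar\Theta$ embeds in $H$.

For a reduced $G$ with $g$ points let $\pi_G$ be the urn function with all weights $1/g$. We claim that if all $\alpha_x\ge1$ then there is $C=C(H,\alpha,G)$ such that

$$\pi_{H,\alpha}(\Theta)\le C\,\pi_G(\Theta)\quad\text{whenever }\bar\Theta\cong G. \tag{8}$$

Let the classes of $\Theta$ have sizes $n_1,\dots,n_g$. If $\chi$ produces $\Theta$ then it sends different classes into different parts of some ordered partition $(Y_1,\dots,Y_g)$ of $H$ into non-empty sets. For each partition the probability that it sends every class $j$ into $Y_j$ is $\int\prod_jp_j^{n_j}$ against the Dirichlet distribution with parameters $\sum_{x\in Y_j}\alpha_x\ge1$. That distribution has a bounded density. On the other hand $\pi_G(\Theta)$ is at least the same integral against the Dirichlet distribution with parameters $1/g$, whose density is bounded away from zero. This proves (8).

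Assign distinct positive integers $\#s$ to the non-empty finite sequences $s$. Let $H_s$ be the disjoint union of a loop $o$ and, for each non-empty initial segment $s'$ of $s$, a directed cycle of length $2^{\#s'+1}$. Here $R$ holds just if there is an edge from its first argument to its second, and all other relations are empty. Then $H_s$ is reduced, only finitely many $H_s$ have any given size, and $H_s$ embeds in $H_t$ just if $s$ is an initial segment of $t$.

Let $v_s=\pi_{H_s,\alpha}$, where $\alpha_o=4|H_s|$ and all other weights are 1. If $\Theta\cong H_s$ and $n=|H_s|$, then any draws producing $\Theta$ contain each point exactly once. So

$$v_s\big(R(a_{n+1},\dots,a_{n+1})\mid\Theta\big)=\frac{4n+1}{6n-1}>\frac23, \tag{9}$$

whereas the observed frequency of $R(x,\dots,x)$ is $1/n$.

We now choose positive numbers $B_g$ and $c_s$, and put

$$w_\circ=\sum_gB_g\operatorname*{avg}_{G}\pi_G,$$

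where $G$ runs over the reduced structures on $[g]$. Suppose that $B_1,\dots,B_{g-1}$ have been chosen. For each $s$ with $|H_s|=g$, use (8) to choose $c_s\le2^{-\#s}$ so small that $c_sv_s(\Theta)\le2^{-\#s}w_\circ(\Theta)$ whenever $\bar\Theta$ has fewer than $g$ points. This needs only the terms of $w_\circ$ already defined. Then choose $B_g\le2^{-g}$ such that $B_g\le2^{-g}c_sv_s(\Theta)$ whenever $\Theta\cong H_s$ and $|H_s|\le g$. Since $\pi_{H,\alpha}(\Theta)=0$ unless $\bar\Theta$ embeds in $H$, we obtain

$$c_sv_s(\Theta)\le2^{-\#s}w_\circ(\Theta)\quad\text{if }\bar\Theta\not\cong H_s, \tag{10}$$

$$w_\circ(\Theta)\le c_sv_s(\Theta)\quad\text{if }\Theta\cong H_s. \tag{11}$$

Let $w_\tau$ be the normalization of $w_\circ+\sum_{s\in\tau,\,s\ne\emptyset}c_sv_s$. It satisfies Ex and Reg and depends continuously on $\tau$.

If $s\in\tau$ and $\Theta\cong H_s$, then by (10) and (11) the posterior weight of $v_s$ given $\Theta$ is at least $1/3$. So by (9), with $n=|H_s|$,

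$$\Delta_{w_\tau}\big(R(x,\dots,x),n\mid\Theta\big)\ge\frac29-\frac1n. \tag{12}$$

If $\tau$ has an infinite branch, enumerate the union of the $H_s$ along it so that each is an initial segment. Then (12) shows that PRA fails.

Suppose that $\tau$ has no infinite branch, and let $M$ be any structure. The quotients of the $\Theta_n^M$ form a chain under embedding. So the $s\in\tau$ for which $H_s$ is isomorphic to one of these quotients form a chain in $\tau$, which must be finite. Let $N$ exceed $\#s$ for all such $s$. By (10), for every $n$ the $v_s$ with $s\in\tau$ and $\#s>N$ have total posterior weight at most $2^{-N}$ given $\Theta_n^M$.

The remaining components of $w_\tau$ are finitely many $v_s$ together with the $\pi_G$, all of which have $|\alpha|=1$. By (7) their errors are $O(1/n)$ with a common constant. Hence

$$\limsup_n|\Delta_{w_\tau}(\varphi,b,n\mid\Theta^M_n)|\le2^{-N}.$$

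As $N$ can be arbitrarily large, PRA holds.

Finally, if $\tau$ consists of all sequences of length at most 1, then $w_\tau$ satisfies PRA, but by (12) it does not do so uniformly. ∎

The failure in (12) concerns a formula with one variable and no parameters. So Theorem 11 remains true if PRA is weakened to its instances with $k=1$ and $m=0$, which is the most literal reading of the original axiom.

We end by noting that Theorem 1 cannot be made to preserve every symmetry principle. Spectrum Exchangeability, Sx, says that $w(\Theta)$ depends only on the multiset of sizes of the indistinguishability classes of $\Theta$ [14]. It is satisfied by $c_\infty$. Let $R$ be non-unary, and suppose that $w$ satisfies Sx and $w\ge\delta c_\infty$ with $\delta>0$.

Given a reduced $\Theta_n$, the $n$ extensions in which $a_{n+1}$ copies an earlier individual have a total conditional probability $\kappa_n$ depending only on $n$. The other extensions are reduced, and so are equally probable. Under $c_\infty$, almost surely $\Theta_n$ is reduced for all large $n$. The Blackwell–Dubins Theorem [2], that predictions merge almost surely under absolute continuity, then gives $\kappa_n\to0$. So along a strict linear order, read in the first two arguments of $R$, the probability predicted for $R(x,\dots,x)$ tends to $1/2$ while its frequency is 0. Thus $w$ fails PRA.

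This applies in particular to any proper mixture of $c_\infty$ with the urn function of the Introduction, when the structure on the colours is chosen according to $c_\infty$, since that function also satisfies Sx. By Theorem 1, on the other hand, Ex and PRA together do allow $c_\infty$ any weight less than 1.
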